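# The Price of Asymmetry in Predict-Then-Optimize Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPO+ surrogate identifies the mean cost when the cost law is centrally symmetric and strictly crossing. We determine how much of this guarantee survives for log-concave laws without symmetry. On every feasible set of dimension $k\ge3$ other than an ellipsoid, a law arbitrarily close to symmetric can have a unique Bayes report that ranks two decisions in an order contradicted by almost every cost realization. This cannot happen on ellipsoids or in the plane. For decisions, no multiple of the optimal risk bounds the risk of SPO+, even in the plane. We therefore compare SPO+ with the rule that optimizes a single independent cost sample. The worst-case risk ratio is $\Theta(\log k)$. As the asymmetry tends to zero, the worst ratio over all dimensions tends to exactly $2$, although the ratio is at most $1$ under exact symmetry and strict crossing. In the extremal examples, strict crossing holds and the unique Bayes report is a negative multiple of the mean.

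## 1 Introduction

In predict-then-optimize learning, a reported cost vector is passed to a linear optimization problem. The SPO+ loss of Elmachtoub and Grigas (2022) is a standard convex criterion for fitting that report. Xu et al. (2026) prove that, under central symmetry, the mean is its unique population minimizer exactly when a condition called strict crossing holds. Without symmetry, they show that the mean need not be a minimizer, and they bound the displacement of the Bayes set using the total-variation asymmetry of the law. Their bound applies only when the asymmetry is small compared with an instance-dependent coercivity constant.

One might hope that weaker conclusions hold without such a constant. A three-dimensional example shows how weak they would have to be. In Example 4.1, the feasible set is a cube and the cost is uniform on an almost symmetric prism. SPO+ has a unique Bayes report, and its decision is more expensive than a fixed alternative with probability one. We ask what SPO+ still guarantees, for reports and for decisions, when the cost law is well behaved but not symmetric.

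We answer this for log-concave laws. These have convex supports and light tails, so the failures cannot be attributed to atoms, gaps or outliers.

- **A classification of feasible sets.** A unique Bayes report can reverse an almost-sure comparison exactly when $k\ge3$ and the feasible set is not an ellipsoid (Theorem 5.1). Every polytope of dimension at least three admits such a reversal, with strict crossing and arbitrarily small asymmetry.
- **The sharp dependence on dimension.** With unlimited data, SPO+ can have $(1-o(1))\log k$ times the risk of optimizing one observation. The factor is never more than $O(\log k)$ (Theorem 6.2(a)).
- **A jump at symmetry.** Every positive allowance for asymmetry permits ratios approaching $2$. This constant is optimal as the allowance vanishes (Theorem 6.2(b)).

Both upper bounds hold for every Bayes report, without crossing or coercivity assumptions.

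## 2 Related work

**SPO+ with and without symmetry.** Elmachtoub and Grigas (2022) prove Fisher consistency, and Liu and Grigas (2021) prove calibration bounds, for symmetric laws. Ho-Nguyen and Kılınç-Karzan (2022) exhibit inconsistency in other settings, including multiclass classification. The closest work is Xu et al. (2026), from which we take strict crossing, the measure of asymmetry, and the reflected excess-risk identity. Those papers give conditions for consistency and instances where it fails. To our knowledge, neither the classification nor the worst-case ratios below were known.

**Voting and location.** Example 4.1 is a log-concave form of a familiar paradox: issue-by-issue majority voting can be Pareto dominated (Özkal-Sanver and Sanver, 2006). On a simplex, equations (1) and (3) below give the matching condition behind the distortion-3 voting rules of Gkatzelis et al. (2020) and Kizilkaya and Kempe (2022). Our upper bounds use that matching idea on general convex sets. Theorem 5.1 parallels the hull property of Fermat–Weber points, which holds in normed planes and in higher dimension characterizes inner products (Wendell and Hurter, 1973; Durier, 1997).

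**Convex geometry.** The classification uses Kakutani's characterization of Euclidean norms to obtain a version of Blaschke's theorem on planar shadow boundaries. The $O(\log k)$ bound uses the Gaussian comparison of Eldan and Lehec (2014) and Bizeul and Klartag (2025). Its sharp form is stated by Bizeul (2026) and rests on work of Chen and Klartag (2026) and Letwin (2026).

## 3 Problem Setup and Population Notions

We fix the covariate and pass to the effective space spanned by differences of feasible points. Thus $S\subset\mathbb R^k$ is compact and convex with nonempty interior, and reports are the quotient reports of Xu et al. (2026). Put
$$
z^*(q)=\min_{w\in S}q^\top w,\qquad W^*(q)=\operatorname*{arg\,min}_{w\in S}q^\top w,\qquad \xi_K(q)=\max_{w\in K}q^\top w,
$$
and fix a measurable selection $w^*(q)\in W^*(q)$. Call $q$ *regular* if $W^*(q)$ is a singleton. Almost every $q$ is regular. At a regular point, $w^*$ is continuous and equals $\nabla z^*$.

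Throughout, the cost $C$ has a log-concave density and mean $\mu$. The surrogate and decision risks of a report $\theta$ are
$$
R_{\rm SPO+}(\theta)=\mathbb E\big[\xi_S(C-2\theta)+2\theta^\top w^*(C)-z^*(C)\big],\qquad
R_{\rm SPO}(\theta)=\mathbb E\big[C^\top w^*(\theta)-z^*(C)\big].
$$
A *Bayes report* is a minimizer of $R_{\rm SPO+}$. We use four further notions.

1. **Asymmetry.** Let $\eta(C)\in[0,1]$ be the total-variation distance between $C$ and $2\mu-C$. This equals the parameter $\eta$ of Xu et al. (2026).
2. **Strict crossing (SC).** Put $G_\Delta(c)=(c+2\Delta)^\top w^*(c)-z^*(c+2\Delta)\ge0$. The law satisfies SC if $\Pr\{G_\Delta(C)>0\}>0$ for all $\Delta\ne0$.
3. **Reversal.** A report $\theta$ *reverses a sure comparison* if some vector $a$ has $a^\top C<0$ almost surely and $a^\top\theta>0$. A decision $w$ is *dominated* if some $v\in S$ has $C^\top v<C^\top w$ almost surely.
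4. **Benchmarks.** The optimal risk is $R^*=R_{\rm SPO}(\mu)$. The *one-sample risk* is $R_1=\mathbb E\,R_{\rm SPO}(C')\ge R^*$, where $C'$ is an independent copy of $C$. This is the analogue of the limiting nearest-neighbor risk of Cover and Hart (1967).

In a reversal, $a$ can be scaled to be a difference of two feasible points. If the report is reused to choose between those points, it picks the one that is almost surely worse.

**Lemma 3.1 (Balance).** *Write $\widetilde C=2\theta-C$. The report $\theta$ is Bayes if and only if*
$$
\mathbb E\,w^*(C)=\mathbb E\,w^*(\widetilde C).\tag{1}
$$
*In that case, for all $\Delta$ and all $w\in W^*(\theta)$,*
$$
R_{\rm SPO+}(\theta+\Delta)-R_{\rm SPO+}(\theta)=\mathbb E\,G_\Delta(\widetilde C),\tag{2}
$$
$$
C^\top w\le C^\top w^*(\widetilde C).\tag{3}
$$
*A Bayes report exists whenever $\mathbb E\,w^*(C)$ lies in the interior of $S$.*

**Lemma 3.2 (Spanning implies crossing).** *If no affine hyperplane contains $w^*(C)$ almost surely, then SC holds. If $\theta$ is Bayes and no affine hyperplane contains $w^*(\widetilde C)$ almost surely, then $\theta$ is the unique Bayes report.*

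Appendix A proves both lemmas. For $\theta=\mu$, equations (1) and (2) are the selection-balance condition and identity of Xu et al. (2026).

## 4 Near Symmetry Does Not Prevent Dominated Decisions

**Example 4.1 (A slightly skewed prism).** For $0<\varepsilon\le1$, let $H$ be uniform on the polygon
$$
\Xi_\varepsilon=\{h\in\mathbb R^3:\ h_1+h_2+h_3=0,\ -1\le h_j\le1+\varepsilon\}.
$$
The density of $H_1$ is proportional to $2+\varepsilon-|t+\varepsilon|$ on $[-1,1+\varepsilon]$. This function has integral $\frac32+2\varepsilon-\varepsilon^2$ over $t<0$, integral $\frac32+\varepsilon-\frac{\varepsilon^2}2$ over $t>0$, and integral at most $\frac32$ over $t<-\frac12$. Hence
$$
\Pr\{H_1<-\tfrac12\}<\Pr\{H_1>0\}<\Pr\{H_1<0\}.\tag{4}
$$
Also $\mathbb EH=0$ and $-\Xi_0=\Xi_0\subset\Xi_\varepsilon\subset(1+\varepsilon)\Xi_0$, so $\eta(H)\le1-(1+\varepsilon)^{-2}\le2\varepsilon$.

Take $S=[0,1]^3$ and $C=H+\tau U\mathbf 1$, where $U$ is independent and uniform on $[1,2]$. Then $C$ is uniform on a prism and $\eta(C)\le2\varepsilon$. For small $\tau>0$, (4) gives $\frac12<\Pr\{C_j<0\}<1$. Equation (1) reads
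$$
\Pr\{C_j>2\theta_j\}=\Pr\{C_j<0\},\qquad j=1,2,3.
$$
Its unique solution has negative coordinates. SPO+ therefore selects $\mathbf 1$, whose cost $3\tau U$ is always positive. The origin costs zero.

## 5 Geometry of Sure Comparisons

A report reverses no sure comparison exactly when it lies in the closed convex cone generated by the support of $C$. This is much weaker than identifying the mean. Few feasible sets guarantee even this.

**Theorem 5.1 (Only ellipsoids and planar sets prevent reversal).**

*(a) If $k\le2$ or $S$ is an ellipsoid, a unique Bayes report never reverses a sure comparison.*

*(b) For every other $S$ and every $\eta>0$, there is a compactly supported log-concave law with $\eta(C)\le\eta$ that satisfies SC and whose unique Bayes report reverses a sure comparison. If $S$ has a $C^1$ boundary, the deployed decision is itself dominated.*

*Proof idea.* Costs in a hyperplane $a^\perp$ select points on the shadow boundary of $S$ in direction $a$. For ellipsoids and planar sets, a hyperplane separates the optimizers of costs on the two sides of $a^\perp$, which obstructs (1). Every other body has a shadow boundary that spans $\mathbb R^k$. Small tilts of a symmetric law on $a^\perp$ can then correct a small error in (1) in any direction. We move the law to one side of $a^\perp$, move the report to the other, and restore balance by a tilt. Appendix B gives the proof.

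**Remark 5.2 (Relation to localization).** The laws in part (b) lie in thin slabs, so the report can be close to $\mu$ in Euclidean distance, as the localization theorem of Xu et al. (2026) allows. Theorem 5.1 shows that no threshold on $\eta$, even one depending on $S$, keeps the report in the convex hull of the possible costs.

## 6 Quantitative Asymmetry and Decision Risk

The optimal risk cannot serve as a multiplicative benchmark, even with a factor depending on the dimension.

**Proposition 6.1 (No comparison with the optimal risk).** *For every $M$, there are a polygon $S\subset\mathbb R^2$ and independent log-concave cost coordinates such that Bayes reports exist and all of them satisfy $R_{\rm SPO}(\theta)>MR^*$.*

The one-sample risk does give a finite ratio. Let $\Lambda(k,\eta)$ be the least constant such that
$$
R_{\rm SPO}(\theta)\le\Lambda(k,\eta)\,R_1
$$
for every $S\subset\mathbb R^k$, every log-concave law with $\eta(C)\le\eta$, and every Bayes report $\theta$. Taking $\eta=1$ imposes no symmetry.

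**Theorem 6.2 (The price of asymmetry).** *There are universal constants $A,\eta_0>0$ such that:*

*(a) for $k\ge2$, with $o(1)\to0$ as $k\to\infty$,*
$$
(1-o(1))\log k\le\Lambda(k,1)\le A\log k;
$$

*(b) for $0<\eta\le\eta_0$,*
$$
2\le\sup_k\Lambda(k,\eta)\le2+A\eta\log(e/\eta).
$$

Under exact symmetry and SC, the Bayes report is $\mu$ and its risk is $R^*\le R_1$. Part (b) is therefore a discontinuity at symmetry. The lower bounds follow by letting $\delta\downarrow0$ in the next theorem.

**Theorem 6.3 (Extremal examples).** *Fix $0<\delta<1/8$ and $0<\varepsilon\le1$, and let $\lambda_m$ be either $1$ or $\log m$. For all large $m$, there are a polytope $S\subset\mathbb R^{m+3}$ and a log-concave law satisfying SC with the following properties.*

1. *The Bayes report $\theta$ is unique and is a negative multiple of $\mu$. Its decision has the largest mean cost in $S$ and is dominated.*
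2. *$R^*\le6\delta$, $R_1\le1+6\delta$, and $R_{\rm SPO}(\theta)\ge(1-4\delta)(1+\lambda_m)$.*
3. *If $\lambda_m=1$, then $\eta(C)\le2\varepsilon$.*

*Mechanism.* The polytope has three layers, with mean costs near $0$, $1$ and $1+\lambda_m$. The middle layer contains many noisy decisions. With high probability it holds both the cheapest and the most expensive decision in hindsight. Both sides of (1) then use this layer, so the surrogate receives almost no information about the order of the layers. A small copy of Example 4.1 decides that order, and decides it wrongly. Appendix C gives the construction.

The upper bounds show that this mechanism is essentially the worst one. By (1), the reflected optimizer has the same average mean cost as the one-sample decision. By (3), its realized cost bounds that of the deployed decision. It remains to compare the maximum of the noise over a convex set with the maximum of its negative. Appendix D does this.

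## 7 Discussion, limitations, and conclusion

Strict crossing, uniqueness, log-concavity and small asymmetry together do not prevent SPO+ from selecting the worst feasible decision. What survives is a comparison with a single observation, with a factor of order $\log k$ in general and asymptotically $2$ near symmetry. For unrestricted contextual predictors, the upper bounds apply at each covariate value and can be integrated.

All statements concern population minimizers. We do not determine the leading constant in Theorem 6.2(a), and its upper bound relies on the recent preprints cited in Appendix D. The dimension needed for the lower bound in part (b) grows as $\eta$ decreases. The extremal polytopes are built for the purpose, and the worst ratio for particular families, such as shortest-path polytopes, remains open.

## Appendix A Proofs for Balance and Crossing

**Proof of Lemma 3.1.** The SPO+ loss is $\ell(\theta,c)=-z^*(2\theta-c)+2\theta^\top w^*(c)-z^*(c)$. Subtraction gives
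$$
\ell(\theta+\Delta,C)-\ell(\theta,C)=G_\Delta(\widetilde C)+2\Delta^\top\big(w^*(C)-w^*(\widetilde C)\big).
$$
We have $0\le G_\Delta\le2\operatorname{diam}(S)\|\Delta\|$, and $G_{t\Delta}(q)=o(t)$ at regular $q$. By dominated convergence, the derivative of the risk at $\theta$ in direction $\Delta$ is $2\Delta^\top\mathbb E[w^*(C)-w^*(\widetilde C)]$. This proves the criterion (1) and the identity (2).

Put $W=w^*(\widetilde C)$. Optimality of $W$ for $2\theta-C$ and of $w$ for $\theta$ gives $C^\top(w-W)\le2\theta^\top(w-W)\le0$, which is (3).

Finally, $z^*(2\theta-c)+z^*(c)\le2z^*(\theta)$, so
$$
R_{\rm SPO+}(\theta)\ge2\big(\theta^\top\mathbb E\,w^*(C)-z^*(\theta)\big).
$$
If $\mathbb E\,w^*(C)$ is interior, the right side is at least a positive multiple of $\|\theta\|$. A minimizer then exists. ∎

**Proof of Lemma 3.2.** The density of $C$ is positive on the interior $\Omega$ of its convex support. Suppose $\Delta\ne0$ and $G_\Delta=0$ almost everywhere on $\Omega$. Since $c+2\Delta$ is regular for almost every $c$, we get $w^*(c+2\Delta)=w^*(c)$ almost everywhere on $\Omega$.

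The Lipschitz function $z^*(c+2\Delta)-z^*(c)$ thus has zero gradient almost everywhere on $\Omega$, and so is constant there. It equals $2\Delta^\top w^*(c)$ almost everywhere. Hence $w^*(C)$ lies in a hyperplane, which proves the first claim. For the second, apply the first to $\widetilde C$ and use (2). ∎

## Appendix B Shadow Boundaries and Reversal

### B.1 Proof of Theorem 5.1(a)

Suppose $a^\top C<0$ almost surely and $a^\top\theta>0$, where $\theta$ is the unique Bayes report. Then $a^\top\widetilde C>0$ almost surely.

For an ellipsoid, $w^*(c)=o-Qc/\sqrt{c^\top Qc}$ with $Q$ positive definite. With $b=Q^{-1}a$,
$$
b^\top w^*(C)>b^\top o>b^\top w^*(\widetilde C)\quad\text{almost surely},
$$
contradicting (1). This includes $k=1$.

Let $k=2$. Choose a nonzero $n\perp a$, and points $p\in W^*(n)$ and $q\in W^*(-n)$. Every $w\in S$ has a unique representation $w=u+\sigma(w)a$ with $u\in[p,q]$, and $\sigma$ is affine. If $w\in W^*(c)$, comparison with $u$ gives $\sigma(w)\,a^\top c\le0$. Thus
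$$
\sigma(w^*(C))\ge0\ge\sigma(w^*(\widetilde C)).
$$
By (1), both sides vanish almost surely. A unique optimizer is an extreme point, so both optimizers lie in $\{p,q\}$ almost surely. By (1) again, they have the same distribution.

If only $p$ occurs, then $G_n(\widetilde C)=0$, and $\theta+n$ is a second Bayes report by (2). If only $q$ occurs, use $-n$. So both occur.

The closed sets $\{c:p\in W^*(c)\}$ and $\{c:q\in W^*(c)\}$ cover the connected interior of the support of $C$, and each meets it. Hence $p$ and $q$ are both optimal at some $c$ with $a^\top c<0$. Likewise, both are optimal at some $c'$ with $a^\top c'>0$. The vectors $c$ and $c'$ are orthogonal to $p-q$, so $c'$ is a negative multiple of $c$. Then $p$ both minimizes and maximizes $c^\top w$ over $S$. This is impossible because $S$ has interior. ∎

### B.2 A spanning shadow boundary

We use the following theorem (Kakutani, 1939; James, 1947): *a norm on $\mathbb R^k$, $k\ge3$, is Euclidean if every linear hyperplane is the range of a linear projection of norm one.*

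**Lemma B.1.** *If $k\ge3$ and $S$ is not an ellipsoid, there is a unit vector $a$ such that almost every point of $a^\perp$ is regular and the optimizers at these regular points affinely span $\mathbb R^k$.*

*Proof.* The irregular points form a null cone. By Fubini's theorem, the first property holds for almost every unit vector $a$. Suppose the second fails for all such $a$. We show that $S$ is an ellipsoid.

Given any unit $a$, take such vectors $a_n\to a$. Let the hyperplane $\{b_n^\top w=\beta_n\}$, with $\|b_n\|=1$, contain the optimizers at the regular points of $a_n^\perp$. Pass to a subsequence with $(b_n,\beta_n)\to(b,\beta)$. Each $c\in a^\perp$ is a limit of regular points $c_n\in a_n^\perp$. Since $W^*$ has a closed graph and $S$ is compact,
$$
W^*(c)\cap\{w:b^\top w=\beta\}\ne\emptyset\qquad\text{for all }c\in a^\perp.\tag{5}
$$

Consider the norm $N(c)=\xi_S(c)+\xi_S(-c)$. For $c\in a^\perp$, choose $w\in W^*(c)$ and $w'\in W^*(-c)$ in the hyperplane of (5). For every real $t$,
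$$
N(c+tb)\ge(c+tb)^\top(w'-w)=N(c).
$$
Thus $b\notin a^\perp$, and the projection onto $a^\perp$ along $b$ has norm one. So $N$ is Euclidean. Apply a linear change of decision coordinates, with the dual change of cost coordinates, to make $N=\|\cdot\|$. Projections of norm one are now orthogonal, so $b$ is parallel to $a$.

The convex functions $\xi_S(c)$ and $\xi_S(-c)$ have a differentiable sum away from zero, so every nonzero cost is regular. By (5), $a^\top w^*(c)$ is constant on $a^\perp\setminus\{0\}$ for every $a$. It follows that
$$
w^*(c)-w^*(c')\in\operatorname{span}\{c,c'\}\qquad(c,c'\ne0).
$$
Hence any two nonparallel lines of the form $L_c=w^*(c)+\mathbb Rc$ meet.

The lines $L_{e_1},L_{e_2},L_{e_3}$ meet pairwise and are not coplanar, so they share a point $o$. Each $c\ne0$ lies outside $\operatorname{span}\{e_i,e_j\}$ for some $1\le i<j\le3$. The line $L_c$ meets both $L_{e_i}$ and $L_{e_j}$, but meets their plane at most once. Therefore $o\in L_c$.

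After translating $o$ to the origin, $\nabla z^*(c)$ is parallel to $c$ for all $c\ne0$. Thus $z^*$ is constant on the unit sphere, and $S$ is a ball in the new coordinates. ∎

### B.3 Proof of Theorem 5.1(b)

Take $a$ from Lemma B.1, put $\Pi=a^\perp$, and fix a regular point $\mu_0\in\Pi$. For $x\in\Pi$, define
$$
g(x)=w^*(\mu_0+x)-w^*(\mu_0-x).
$$

*Step 1: no nonzero $b$ has $b^\top g=0$ almost everywhere on $\Pi$.* Otherwise $f=b^\top w^*$ satisfies $f(c)=f(2\mu_0-c)$ almost everywhere on $\Pi$. At regular points, $f$ is invariant under positive scaling. So almost everywhere on $\Pi$,
$$
f(c)=f(c/2)=f(2\mu_0-c/2)=f(4\mu_0-c)=f(c-2\mu_0).
$$
Iterating and using continuity at $\mu_0$,
$$
f(c)=f(c+2n\mu_0)=f\big(\mu_0+c/(2n)\big)\longrightarrow f(\mu_0).
$$
Thus $f$ is constant almost everywhere on $\Pi$. By continuity, it takes the same value at every regular point of $\Pi$. This contradicts the choice of $a$.

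*Step 2: a family of tilts.* By Step 1, the vectors $\int_\Pi g\,\phi\,e^{-\|x\|^2/2}dx$, for $\phi\in C_c^\infty(\Pi)$, span $\mathbb R^k$. Choose $\phi_1,\dots,\phi_k$ for which they form the columns of an invertible matrix $J$. Also choose $x_0,\dots,x_k\in\Pi$ such that the points $\mu_0+x_i$ are regular and have affinely independent optimizers. Let $B\subset\Pi$ be an open ball centered at zero that contains every $x_i$ and the support of every $\phi_j$.

For $t\in\mathbb R^k$, put
$$
p_t(x)=\exp\Big(-\tfrac12\|x\|^2+\sum_jt_j\phi_j(x)\Big),\qquad M(t)=\int_Bg(x)p_t(x)\,dx.
$$
Let $Y_t$ have density proportional to $p_t$ on $B$. Since $g$ is odd, $M(0)=0$. The derivative of $M$ at zero is $J$. We can therefore fix $r>0$ so small that the following hold for $\|t\|\le r$.

- We have $\|t-J^{-1}M(t)\|\le r/2$.
- The law of $Y_t$ is log-concave, because the $\phi_j$ have bounded Hessians.
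- We have $\eta(Y_t)\le\eta$. Indeed, as $t\to0$ the density converges in $L^1$ to an even density and the mean tends to zero.

*Step 3: moving off the hyperplane.* Let $V$ be uniform on $[1,2]$ and independent of $Y_t$. For $\delta>0$, set
$$
C=\mu_0+Y_t-\delta Va,\qquad\theta=\mu_0+\delta a.
$$
Then $C$ has a compactly supported log-concave density on $\mathbb R^k$, and $\eta(C)=\eta(Y_t)\le\eta$. Also $a^\top C<0<a^\top\theta$. Equation (1) is equivalent to $M_\delta(t)=0$, where
$$
M_\delta(t)=\mathbb E_V\int_B\Big[w^*(\mu_0+x-\delta Va)-w^*\big(\mu_0-x+\delta(2+V)a\big)\Big]p_t(x)\,dx.
$$

The map $M_\delta$ is continuous. For almost every $x$, both $\mu_0\pm x$ are regular, and $p_t(x)$ is bounded uniformly for $\|t\|\le r$. Dominated convergence gives $M_\delta\to M$ uniformly on this ball as $\delta\downarrow0$. For small $\delta$, the map $t\mapsto t-J^{-1}M_\delta(t)$ therefore sends the ball into itself. Brouwer's theorem supplies a $t$ with $M_\delta(t)=0$. For this law, $\theta$ is Bayes.

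*Step 4: crossing and uniqueness.* By continuity, the points $\mu_0+x_i$ have neighborhoods in $\mathbb R^k$ such that any choice of one cost from each gives affinely independent optimizers. For small $\delta$, both $C$ and $\widetilde C$ enter each neighborhood with positive probability, since $B=-B$. Lemma 3.2 gives SC and uniqueness.

Finally, suppose $S$ has a $C^1$ boundary. Then $\theta$ is an inner normal at $w^*(\theta)$, and $a^\top\theta>0$ implies $w^*(\theta)+sa\in S$ for small $s>0$. This point dominates $w^*(\theta)$. ∎

## Appendix C Counterexample Details

### C.1 Proof of Proposition 6.1

Fix $\lambda>1$ and put $g=(-1,\lambda)$. For small $\delta>0$, take
$$
S=[0,\delta^{-2}]^2+[0,1]g,\qquad C=(T-\delta,\ V-\delta),
$$
where $T$ is standard exponential and $V$ is independent and uniform on $[0,2]$. The optimizer uses each of the three generating segments exactly when its cost is negative. Each is used with probability in $(0,1)$, so $\mathbb E\,w^*(C)$ is interior and Bayes reports exist.

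For any Bayes report, (1) gives
$$
\big|\Pr\{C_j>2\theta_j\}-\Pr\{C_j<0\}\big|\le\delta^2|g_j|.
$$
For $j=1$, this gives $\Pr\{C_1>2\theta_1\}\le\delta+\delta^2$, so $\theta_1\to\infty$ as $\delta\downarrow0$, uniformly over Bayes reports. For $j=2$, it gives $\Pr\{C_2>2\theta_2\}\ge\delta/2-\lambda\delta^2>0$, so $\theta_2<1$. Hence $\theta^\top g<0$ for small $\delta$, and the deployed decision uses $g$.

All three generators have positive mean cost. So $z^*(\mu)=0$ and $R_{\rm SPO}(\theta)\ge\mu^\top g=(1-\delta)(\lambda-1)$. For small $\delta$,
$$
R^*=\delta^{-2}\,\mathbb E\big[(C_1)_-+(C_2)_-\big]+\mathbb E(C_1-\lambda C_2)_+\le\tfrac34+1+\lambda\delta\le2.
$$
Choose $\lambda$ large and then $\delta$ small. ∎

### C.2 Proof of Theorem 6.3

*Step 1: the noisy block.* We choose a log-concave vector $Y$ and a full-dimensional polytope $K$ in an $m$-dimensional Euclidean space.

- If $\lambda_m=1$, let $Y$ be uniform on $[-2,2]^m$ and let $K=[-1/m,1/m]^m$. Then $\xi_K(\pm Y)=m^{-1}\sum_i|Y_i|$.
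- If $\lambda_m=\log m$, let $T_1,\dots,T_{m+1}$ be independent standard exponentials with average $\bar T$. Let $Y$ and $K$ be the orthogonal projections of $(T_i)$ and $\operatorname{conv}\{e_1,\dots,e_{m+1}\}$ onto $\mathbf 1^\perp$. Then $\xi_K(-Y)=\bar T-\min_iT_i$ and $\xi_K(Y)=\max_iT_i-\bar T$.

In both cases, as $m\to\infty$,
$$
\mathbb E\,|\xi_K(-Y)-1|\to0,\qquad\lambda_m\Pr\{\xi_K(Y)\le(1-\delta)\lambda_m\}\to0.\tag{6}
$$
The first case is the law of large numbers. In the second, $\mathbb E|\bar T-1|\le m^{-1/2}$ and $\mathbb E\min_iT_i\le1/m$. The probability in (6) is at most
$$
\Pr\{\bar T>2\}+\Pr\{\max_iT_i\le2+(1-\delta)\log m\}\le m^{-1}+\exp(-e^{-2}m^\delta).
$$

Let $\Gamma$ be the group of coordinate sign changes in the first case and of coordinate permutations in the second. It preserves $K$ and the law of $Y$, acts transitively on the vertices of $K$, and fixes only the origin.

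*Step 2: the instance.* Let $H$ be as in Example 4.1 and let $U$ be uniform on $[1,1+\delta]$, with $Y,H,U$ independent. For a parameter $\tau\in(0,\frac12]$, put
$$
s_1=1-2\delta,\qquad s_2=s_1+(1-4\delta)\lambda_m,\qquad u=\frac{\mathbf 1}{3\tau}\in\mathbb R^3.
$$
Define
$$
P=\operatorname{conv}\Big(\{(0,0)\}\cup\big(K\times\{s_1u\}\big)\cup\{(0,s_2u)\}\Big),\qquad S=P+\big(\{0\}\times[0,\delta]^3\big),
$$
$$
C=(Y,\ H+\tau U\mathbf 1),\qquad\theta=(0,\ -\delta\tau\mathbf 1).
$$
The law is log-concave with mean $\mu=(0,\tau(1+\delta/2)\mathbf 1)$, so $\theta$ is a negative multiple of $\mu$. If $\lambda_m=1$, then $Y$ and $U$ are symmetric and $\eta(C)\le2\varepsilon$. With $U'=U+2\delta$, we have $\widetilde C=-(Y,\ H+\tau U'\mathbf 1)$.

*Step 3: both optimizers favor the middle layer.* Optimization over $S$ splits into optimization over $P$ and over the cube. The minimum costs in the three layers of $P$ are as follows.

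| Cost | Layer $0$ | Layer $s_1$ | Layer $s_2$ |
|---|---|---|---|
| $C$ | $0$ | $s_1U-\xi_K(-Y)$ | $s_2U$ |
| $\widetilde C$ | $0$ | $-s_1U'-\xi_K(Y)$ | $-s_2U'$ |

Let $s\in\{0,s_1\}$ and $\tilde s\in\{s_1,s_2\}$ be the layers selected by $C$ and $\widetilde C$. Their laws do not depend on $\tau$. Since $s_1U\le1-\delta$ and $(s_2-s_1)U'\le(1-\delta)\lambda_m$, (6) gives
$$
\Pr\{s\ne s_1\}\to0,\qquad\lambda_m\Pr\{\tilde s\ne s_1\}\to0.
$$
Hence $D_m:=\mathbb E[s-\tilde s]\to0$.

*Step 4: exact balance.* By $\Gamma$-invariance, the first block of each side of (1) is zero. By exchangeability of $H$, the last three coordinates of each side are equal to one another. Summing these coordinates reduces (1) to
$$
\frac{D_m}{\tau}+3\delta F(\tau)=0,\qquad F(\tau)=\Pr\{H_1+\tau U<0\}-\Pr\{H_1+\tau U'>0\}.\tag{7}
$$
The function $F$ is continuous and does not depend on $m$. By (4), $F(0)>0$ and $F(\frac12)<0$. Fix $\tau_0\in(0,\frac12)$ with $F(\tau_0)>0$. For large $m$, the left side of (7) is positive at $\tau_0$ and negative at $\frac12$. Choose $\tau$ to be a zero between them. Then $\theta$ is Bayes.

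*Step 5: crossing and uniqueness.* Suppose $(\alpha,\beta)^\top w^*(C)$ is almost surely constant. Conditioning on $(Y,U)$ fixes the optimizer in $P$. Since $0<\tau U<1$, the cube optimizer is $0$ when $H$ is near the origin. It is $\delta e_j$ when $H$ is near the permutation of $(-1,\frac12,\frac12)$ with $j$th entry $-1$. All four events have positive conditional probability, so $\beta=0$.

The middle layer is selected with positive probability. By $\Gamma$-invariance, each vertex of $K$ then occurs with positive probability, so $\alpha=0$.

The same argument applies to $\widetilde C$, since $0<\tau U'<1$. The four cube optimizers are then $\delta\mathbf 1$ and $\delta(\mathbf 1-e_j)$. Lemma 3.2 gives SC and uniqueness.

*Step 6: the risks.* The unique optimizer for $\theta$ is $(0,s_2u+\delta\mathbf 1)$, and it maximizes the mean cost. Its realized cost is $(s_2+3\delta\tau)U\ge s_2$, so the origin dominates it. In particular,
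$$
R_{\rm SPO}(\theta)\ge s_2\ge(1-4\delta)(1+\lambda_m).
$$
Since $z^*(\mu)=0$ and $H_j\ge-1$, for large $m$ we have
$$
R^*=-\mathbb E\,z^*(C)\le\mathbb E\big(\xi_K(-Y)-s_1U\big)_++3\delta\le\mathbb E|\xi_K(-Y)-1|+5\delta\le6\delta.
$$
Finally, $s\le s_1$ and $\tau\le\frac12$ give
$$
R_1-R^*=\mu^\top\mathbb E\,w^*(C)\le(1+\delta/2)(s_1+3\delta\tau)\le1.\qquad∎
$$

## Appendix D Matching Upper Bounds

We use two external results. Below, $A_1,A_2,A_3$ are universal constants.

**One-dimensional estimates** (Lovász and Vempala, 2007). A centered log-concave real random variable $\zeta$ satisfies $\Pr\{\zeta\ge0\}\ge1/e$ and $(\mathbb E|\zeta|^q)^{1/q}\le A_1q\,\mathbb E|\zeta|$ for $q\ge1$. Both statements also hold if $\zeta=0$.

**Gaussian comparison** (Bizeul, 2026, Theorem 1.2). Let $k\ge2$, let $X_0$ be a centered log-concave vector in $\mathbb R^k$ with identity covariance, and let $Z$ be standard Gaussian. Every finite, nonnegative, convex, positively homogeneous function $h$ satisfies
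$$
\frac{\mathbb E\,h(Z)}{A_2\sqrt{\log k}}\le\mathbb E\,h(X_0)\le A_2\sqrt{\log k}\;\mathbb E\,h(Z).
$$

Put $X=C-\mu$. Normalize its covariance and apply the comparison to the resulting vector and to its negative. For every compact convex $K$ containing the origin, this gives
$$
\mathbb E\,\xi_K(X)\le\kappa\,\mathbb E\,\xi_K(-X),\qquad\kappa=A_2^2\log k\ge1.\tag{8}
$$

**A common inequality.** Let $\theta$ be Bayes and let $v=w^*(\mu)$. Define
$$
\psi(w)=\mu^\top(w-v),\qquad\varphi(x)=\max_{w\in S}\big[-x^\top(w-v)-\psi(w)\big].
$$
Then $\psi\ge0$ on $S$, $\varphi\ge0$, and $R^*=\mathbb E\,\varphi(X)$. Put
$$
r=\psi(w^*(\theta)),\qquad\rho=\mathbb E\,\psi(w^*(C)),\qquad W=w^*(\widetilde C),\qquad\zeta=X^\top(w^*(\theta)-v).
$$
Thus $R_{\rm SPO}(\theta)=R^*+r$ and $R_1=R^*+\rho$. Since $\psi$ is affine, (1) gives $\mathbb E\,\psi(W)=\rho$. Subtracting $C^\top v$ in (3) gives
$$
r+\zeta\le\psi(W)+X^\top(W-v).\tag{9}
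$$

**Proof of the upper bound in Theorem 6.2(a).** Let $K=\{w-v:w\in S,\ \psi(w)\le6\rho\}$. This compact convex set contains the origin, and $\xi_K(-X)\le\varphi(X)+6\rho$. By (8),
$$
\mathbb E\,\xi_K(X)\le\kappa(R^*+6\rho).
$$
By Markov's inequality, each of the events $\{\psi(W)>6\rho\}$ and $\{\xi_K(X)>6\kappa(R^*+6\rho)\}$ has probability at most $1/6$. Since $\Pr\{\zeta\ge0\}\ge1/e>1/3$, some outcome has $\zeta\ge0$ and avoids both events. At that outcome $W-v\in K$, and (9) gives
$$
r\le6\rho+6\kappa(R^*+6\rho).
$$
Hence $R_{\rm SPO}(\theta)\le42\kappa R_1$. ∎

**Proof of the upper bound in Theorem 6.2(b).** Let $p$ be the density of $X$, and put $\chi=\min\{1,p(-X)/p(X)\}$. Then $\mathbb E(1-\chi)=\eta(C)\le\eta$, and
$$
\mathbb E[\chi\,\varphi(-X)]=\int\min\{p(x),p(-x)\}\,\varphi(-x)\,dx\le R^*.
$$
By (9), $r+\zeta\le2\psi(W)+\varphi(-X)$. Multiply by $\chi$, take expectations, and use $\mathbb E\zeta=0$ to obtain
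$$
(1-\eta)r\le2\rho+R^*+\mathbb E\big[(1-\chi)|\zeta|\big].\tag{10}
$$

Since $-\zeta\le\varphi(X)+r$, we have $\mathbb E|\zeta|=2\,\mathbb E\zeta_-\le2R_{\rm SPO}(\theta)$. Hölder's inequality with $q=\log(e/\eta)$ gives
$$
\mathbb E\big[(1-\chi)|\zeta|\big]\le\eta^{1-1/q}\big(\mathbb E|\zeta|^q\big)^{1/q}\le2eA_1\,\eta\log(e/\eta)\,R_{\rm SPO}(\theta).
$$
Adding $R^*+\eta r$ to both sides of (10) yields
$$
R_{\rm SPO}(\theta)\le2R_1+A_3\,\eta\log(e/\eta)\,R_{\rm SPO}(\theta).
$$
Choose $\eta_0$ so that $A_3\eta\log(e/\eta)\le\frac12$ for all $\eta\le\eta_0$. Rearranging gives
$$
R_{\rm SPO}(\theta)\le\big(2+4A_3\,\eta\log(e/\eta)\big)R_1.\qquad∎
$$
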